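\documentclass[pre,onecolumn,tightenlines,12pt]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}\,}
\begin{document}

\title{Scale-invariant random matrix ensembles with an exactly extensive $S_q$ entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study orthogonal, unitary and symplectic invariant ensembles of Hermitian matrices that are strictly scale-invariant, in the sense that integrating out a row and a column gives the ensemble of the next lower size. For each $0<q<1$, their entropies $S_q$ at different sizes obey no relation at all: every sequence of values allowed by the definition is attained, with smooth and everywhere positive densities. In particular, $S_q$ can be exactly proportional to the number of independent matrix elements without any restriction of the phase space. For $q>1$, $S_q$ is never extensive. For $0<q<1$, extensivity requires disorder, and it is compatible with any one exponential moment of the diagonal elements being finite, but not with all of them.
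\end{abstract}
\maketitle

\section{Introduction}

Giving a random width to a Gaussian random matrix correlates all its elements and keeps the invariance under changes of basis. The disordered ensembles obtained in this way \cite{disorder} are closely tied to the Tsallis entropy \cite{Tsallis}. For a density $P_N$ on $N\times N$ Hermitian matrices and $q>0$, this entropy is
\begin{equation}
S_q(N)=\frac{Z_q(N)-1}{1-q},\qquad Z_q(N)=\int P_N^q(H)\,dH ,
\end{equation}
with $S_1=-\int P_N\ln P_N\,dH$. The elements are real, complex or quaternion ($\beta=1,2,4$). The measure is $dH=\prod dh_i$, where the reduced elements $h_i$ are the diagonal elements and $\sqrt2$ times the real components of those above the diagonal. Their number is $f=f_N=N+\beta N(N-1)/2$, and the entropy is called extensive if $S_q/f$ has a finite nonzero limit.

Tsallis, Gell-Mann and Sato \cite{Sato} linked extensivity at $q\ne1$ to scale invariance, the property that a large system has the smaller ones as marginals. Bertuola and Pato \cite{BP} tested this idea on random matrices. Their disordered ensembles are strictly scale-invariant, but do not give extensivity at a fixed $q\neq1$. They obtained it by restricting the phase space, which leaves only an asymptotic form of scale invariance. Binary models show the same pattern: the exchangeable ones of Ref.~\cite{Hanel} select $q=1$, and restricted ones select $q<1$ \cite{Sato,Ruseckas}. Without a restriction, $S_q$ has been made additive for a fixed number of Gaussian variables by tuning their covariance \cite{Vignat}, and it is extensive for blocks of certain critical quantum spin chains \cite{Caruso}.

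We ask whether invariant random matrices really need the restriction. By an \emph{ensemble} we shall mean a sequence of densities $P_N$, $N\ge1$, invariant under orthogonal, unitary or symplectic conjugation, such that
\begin{equation}
\int P_{N+1}\;d(\mbox{last row and column})=P_N . \label{scale}
\end{equation}
The disordered Gaussian ensembles are examples. For each $\beta$ we prove the following.

(i) If $q>1$, no ensemble has an extensive $S_q$. Thus the value $q=3$ found for the restricted ensemble of Ref.~\cite{BP} is incompatible with (\ref{scale}).

(ii) If $0<q<1$ and $a_1,a_2,\dots$ are arbitrary positive numbers, there is an ensemble with smooth, everywhere positive densities and $Z_q(N)=a_N$ for all $N$. In particular, for any $s>0$ one can have $S_q(N)=sf$ at every size.

(iii) If $0<q<1$, then $S_q$ is not extensive for an ergodic ensemble, for a disordered Gaussian ensemble with any weight, or when $\E e^{t|H_{11}|}<\infty$ for all $t$. The last condition is sharp: for each fixed $t$, there is an ensemble with extensive $S_q$ and $\E e^{t|H_{11}|}<\infty$.

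In Refs.~\cite{Sato,BP} the variables are removed one at a time, rather than by rows. We show that this rule also allows exact extensivity at every $0<q<1$, provided the invariance under conjugation is given up. We end with an explicit example on unitary matrices, where the reference measure is different and an index $q>1$ does occur.

The negative results start from the classification of infinite invariant matrices \cite{Pickrell,OV,AN}. The constructions use the known fact that a component of small weight can dominate $Z_q$. It was exploited by Linden, Mosonyi and Winter \cite{LMW} to approximate prescribed R\'enyi entropies of finitely many subsystems, and by Bunte and Lapidoth \cite{Bunte} for entropy rates. Here the components must be invariant matrices, and infinitely many values are matched exactly.

\section{Obstructions to extensivity}

We first write an arbitrary ensemble as a Gaussian matrix plus a remainder, and then determine when the Gaussian part controls the entropy. We use the norm $\|H\|^2=\tr H^2=\sum h_i^2$. Traces and determinants are sums and products of the $N$ real eigenvalues. The positive constants $C,c$ depend only on $q$, $\beta$ and their subscripts, and $Z_q(H)$ refers to the density of a random matrix $H$.

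For $0<q<1$, Jensen's inequality gives, for any conditioning $\mathcal F$,
\begin{equation}
Z_q(H)\ge \E\, Z_q(H\mid\mathcal F). \label{concave}
\end{equation}
Hence adding an independent matrix does not decrease $Z_q$. For $q>1$ the inequality is reversed. Again for $0<q<1$, a countable mixture satisfies
\begin{equation}
\sup_r w_r^qZ_q(P^{(r)})\le Z_q\Big(\sum_r w_rP^{(r)}\Big)\le\sum_r w_r^qZ_q(P^{(r)}). \label{sub}
\end{equation}
If the events $\Omega_j$ form a partition and, on $\Omega_j$, $H$ lies in a set $D_j$ of volume $|D_j|$, then (\ref{sub}) and H\"older's inequality give
\begin{equation}
Z_q(H)\le\sum_j\Prob(\Omega_j)^q|D_j|^{1-q}. \label{cover}
\end{equation}
A ball of radius $R\sqrt f$ has volume at most $(2\pi eR^2)^{f/2}$, with equality up to a factor $e^{o(f)}$. The unit ball of a normed space of real dimension $d$ has an $\epsilon$-net of at most $(1+2/\epsilon)^d$ points.

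\subsection{Disordered spiked ensembles}

Let $G$ be the matrix with independent standard normal reduced elements. Let $v_1,v_2,\dots$ be independent standard Gaussian vectors, real, complex or quaternion, whose components have $\E|v_{ki}|^2=1$. The classification theorem states that every ensemble consists of the laws of the $N\times N$ corners of
\begin{equation}
H=\sigma G+B,\qquad B=\gamma I+\sum_{k\ge1}x_k(v_kv_k^*-I). \label{rep}
\end{equation}
The real parameters $(\sigma,\gamma,x)$ may be random, are independent of $G$ and the $v_k$, and satisfy $\sigma\ge0$, $\sum x_k^2<\infty$. See Refs.~\cite{Pickrell,OV} and, for all three values of $\beta$, Proposition 1.7 and Theorems 1.13 and 1.16 of Ref.~\cite{AN}. We order the spikes $x_k$ by decreasing modulus. The ensemble is ergodic if the parameters are not random, and disordered otherwise. The disordered Gaussian ensembles are those with $B=0$. For fixed $\sigma$,
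\begin{equation}
Z_q(\sigma G)=z(\sigma)^f,\qquad z(\sigma)=(2\pi\sigma^2)^{(1-q)/2}q^{-1/2}.
\end{equation}

To show that $B$ carries little entropy, we divide the space of matrices into cells. Fix $0<\eta<1$. For each $n\geq1$, divide the sphere of unit vectors into at most $(5n)^{\beta N}$ pieces of diameter at most $1/n$. Diagonalize measurably, $B=U\,\mathrm{diag}(\lambda_i)\,U^*$, and let $n_i$ be $\lambda_i/(\eta\sqrt N)$ rounded toward zero. The cell of $B$ is specified by the $n_i$ and, for each $n_i\ne0$, by the piece of the $|n_i|$-th division that contains the $i$-th column of $U$.

Rounding the eigenvalues moves $B$ by at most $\eta N$. For two matrices in the same cell, with $\mathbf n=\mathrm{diag}(n_i)$,
\[
\|U\mathbf nU^*-U'\mathbf nU'^*\|\le2\|(U-U')\mathbf n\|\le2\sqrt N .
\]
So the cells have diameter at most $4\eta N\le6\eta\sqrt f$. Give a cell the weight $g=\prod_{n_i\ne0}(5|n_i|)^{\beta N+2}$. Counting the cells, and using $5t/\eta\le(1+t)^{5/\eta}$, we get
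\begin{equation}
\sum_{\rm cells}\frac1g\le\Big(1+2\sum_{n\ge1}\frac1{25n^2}\Big)^N\le2^N,\qquad g\le\Phi(B)^{30N/\eta}, \label{kraft}
\end{equation}
where $\Phi(B)=\det(1+|B|/\sqrt N)$.

We claim that, for fixed $(\gamma,x)$ and every $\mu>0$,
\begin{equation}
\E\,\Phi(B)^{\mu N}=e^{o(f)}. \label{moment}
\end{equation}
Write $B=\gamma_NI+\sum_{k\le N}x_kv_kv_k^*+B_>$, where $B_>=\sum_{k>N}x_k(v_kv_k^*-I)$. The terms are independent, and $\Phi(A+A')\le\Phi(A)\Phi(A')$ \cite{Seiler}, so they can be treated separately. Square summability gives $\sum_{k\le N}|x_k|=o(\sqrt N)$ and $|x_N|=o(1/\sqrt N)$. Thus $\gamma_N=o(\sqrt N)$, and the scalar term contributes $e^{o(f)}$. The $L^{\mu N}$ norm of $|v_k|^2$ is at most $C_\mu N$. By Minkowski's inequality, for large $N$ the first $N$ spikes contribute at most
\[
\prod_{k\le N}\big(1+C_\mu|x_k|\sqrt N\big)^{\mu N}=e^{o(f)}.
\]
For the last term, $\Phi(B_>)^{\mu N}\le\exp(\mu\sqrt N\,\tr|B_>|)$. Also $\tr|B_>|\le2\max_A\langle A,B_>\rangle$, where $A$ runs over a $\frac12$-net, of at most $5^f$ points, of the unit ball of the operator norm. Diagonalize $A$ and use $\E e^{t(|v_{11}|^2-1)}\le e^{Ct^2}$ for $|t|\le\frac14$. For large $N$ this gives
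\[
\E\,e^{\mu\sqrt N\,\tr|B_>|}\le5^f\exp\Big(C\mu^2N^2\sum_{k>N}x_k^2\Big)=5^fe^{o(f)}.
\]
Applying this with $m\mu$ in place of $\mu$ and using Jensen's inequality replaces $5^f$ by $5^{f/m}$. Since $m$ is arbitrary, (\ref{moment}) follows.

We need two consequences. First, for fixed parameters and $0<q<1$, the probabilities $p$ with which $B$ falls in the cells satisfy, by H\"older's inequality,
\begin{equation}
\sum_{\rm cells}p^q\le2^N\big(\E\,g^{(1-q)/q}\big)^q=e^{o(f)}. \label{cells}
\end{equation}
Second, let $\mathcal N$ consist of the zero matrix and one point of each nonempty cell with $g\le e^{\eta f}$. Let $\Delta$ be the distance from $B$ to $\mathcal N$. For any law of the parameters,
\begin{equation}
\#\mathcal N\le1+2^Ne^{\eta f},\qquad\Prob\big(\Delta\le6\eta\sqrt f\big)\to1 . \label{net}
\end{equation}
The first statement comes from (\ref{kraft}). The second follows from Markov's inequality at fixed parameters and dominated convergence.

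\subsection{Case $q\ge1$}

Take $q>1$ and let $\sigma_-$ be the essential infimum of $\sigma$. Now $z$ is decreasing, with $z(0)=\infty$, and the reversed form of (\ref{concave}) gives $Z_q(N)\le z(\sigma_-)^f$.

For a lower bound take $\tau>\sigma_-$. Let $D$ be the union of the balls of radius $(\tau/\sqrt q+6\eta)\sqrt f$ centered on $\mathcal N$. As $G$ is independent of $(\sigma,B)$,
\[
\Prob(H\in D)\ge\Prob\big(\sigma\le\tau,\ \Delta\le6\eta\sqrt f\big)\,\Prob\big(\|G\|^2\le f/q\big)\ge\big(e^{1-1/q}/q\big)^{f/2}e^{o(f)}.
\]
Here we used (\ref{net}) and bounded the density of $G$ by its value on the boundary of the ball. H\"older's inequality, $Z_q\ge\Prob(H\in D)^q|D|^{1-q}$, then yields
\[
\liminf Z_q^{1/f}\ge\big(e^{1-1/q}/q\big)^{q/2}\big[2\pi e^{1+2\eta}(\tau/\sqrt q+6\eta)^2\big]^{(1-q)/2}.
\]
The right side tends to $z(\tau)$ as $\eta\to0$. Letting $\tau\to\sigma_-$, we arrive at
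\begin{equation}
\lim_{N\to\infty}Z_q(N)^{1/f}=\sup_NZ_q(N)^{1/f}=z(\sigma_-). \label{rate}
\end{equation}
Therefore, \emph{for $q>1$ and any ensemble, either $0\le S_q\le1/(q-1)$ for all $N$, or $-S_q$ grows at least exponentially in $f$.} This proves (i).

For $q=1$ assume $\E H_{11}^2<\infty$, which means $\E(\sigma^2+\gamma^2+\sum x_k^2)<\infty$. Conditioning on $(\sigma,B)$ gives $S_1\ge\frac f2\E\ln(2\pi e\sigma^2)$. For the opposite bound, note that $\Delta\le\|B\|$. The variables $\|B\|^2/f$ are uniformly integrable, being averages of integrable variables with finitely many different laws. So (\ref{net}) gives $\limsup\E\Delta^2/f\le36\eta^2$.

Let $B'$ be a point of $\mathcal N$ nearest to $B$. Let $\tau=\epsilon(\lfloor\sigma/\epsilon\rfloor+1)$, a discrete variable that has finite mean and hence finite Shannon entropy. Conditioning on $(B',\tau)$ lowers $S_1$ by at most $\eta f+o(f)$. The Gaussian maximum entropy bound for $H-B'$, given $\tau$, then shows that
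\[
\limsup S_1/f\le\eta+\tfrac12\E\ln(2\pi e\tau^2)+18\eta^2/\epsilon^2 .
\]
Letting $\eta\to0$ and then $\epsilon\to0$, we find that \emph{if $\E H_{11}^2<\infty$, then}
\begin{equation}
\lim_{N\to\infty}S_1/f=\tfrac12\E\ln(2\pi e\sigma^2)\in[-\infty,\infty). \label{shannon}
\end{equation}

\subsection{Case $0<q<1$}

Now $z$ is increasing, and it equals one at the width $\sigma_q$ given by $2\pi\sigma_q^2=q^{1/(1-q)}$. By (\ref{concave}) and (\ref{sub}), $Z_q\ge\Prob(\sigma\ge\tau)^qz(\tau)^f$ for every $\tau>0$. Extensivity thus requires
\begin{equation}
\sigma\le\sigma_q\quad\mbox{almost surely}, \label{width}
\end{equation}
which we assume in this subsection.

Consider first an ergodic ensemble with $\sigma>0$. If $B$ and $B_0$ lie in the same cell, then $\|H-B\|^2\ge(1-\eta)\|H-B_0\|^2-36\eta f$ for every $H$. This bounds the density of $H$, given the cell, by a multiple of a single Gaussian. By (\ref{sub}),
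\[
Z_q\le e^{18\eta f/\sigma^2}(1-\eta)^{-f/2}z(\sigma)^f\sum_{\rm cells}p^q .
\]
With (\ref{cells}) and $\eta\to0$ we obtain $Z_q^{1/f}\to z(\sigma)$. Adding a small Gaussian matrix extends this to $\sigma=0$. Hence $S_q$ has a finite limit if $\sigma<\sigma_q$. If $\sigma=\sigma_q$ and $x=0$, then $S_q=0$.

There remains $\sigma=\sigma_q$ with $x_1\ne0$. Condition on $v_{11}$ and on $v_2,v_3,\dots$. The $\beta(N-1)$ off-diagonal reduced elements of the first row become independent Gaussians of variance $\sigma^2+2x_1^2|v_{11}|^2/\beta$. Given these, the other elements still contain their independent terms from $\sigma G$. Thus (\ref{concave}) gives
\[
Z_q\ge\E\Big(1+\frac{2x_1^2|v_{11}|^2}{\beta\sigma^2}\Big)^{(1-q)\beta(N-1)/2},
\]
which grows at least exponentially in $N$. We conclude that \emph{no ergodic ensemble has an extensive $S_q$.}

Consider next an ensemble without spikes, $H=\sigma G+\gamma I$, and assume that $\Sigma=\sum_n\Prob(\lfloor\gamma\rfloor=n)^q$ is finite. Since $P_2$ is a density, $\sigma>0$ almost surely. For $k\ge0$ put $\tau_k=\sigma_qe^{-k/f}$ and $m_k=\lceil\sqrt N/\tau_k\rceil$. Let $y=\tr H/\sqrt N$ and let $H_0$ be the traceless part of $H$. Given $\tau_{k+1}<\sigma\le\tau_k$ and $\lfloor m_k\gamma\rfloor=j$, the density of $H$ is at most
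\[
e^{3/2}(2\pi\tau_k^2)^{-f/2}\exp\Big[-\frac{\frac12(y-j\sqrt N/m_k)^2+\|H_0\|^2}{2\tau_k^2}\Big].
\]
Its $q$-th power has integral $Cz(\tau_k)^f=Ce^{-(1-q)k}$. H\"older's inequality gives $\sum_j\Prob(\lfloor m_k\gamma\rfloor=j)^q\le m_k^{1-q}\Sigma$. Therefore, for $N\ge2$,
\begin{equation}
Z_q\le C\,\Sigma\sum_{k\ge0}e^{-(1-q)k}m_k^{1-q}\le C\,\Sigma\,N^{(1-q)/2}=o(f). \label{nospike}
\end{equation}
In particular, \emph{no weight makes $S_q$ extensive for a disordered Gaussian ensemble.}

Finally, suppose that $\E e^{t|H_{11}|}<\infty$ for all $t$. The same then holds conditionally, for almost all values of the parameters. A spike $x_1\ne0$ would add to $H_{11}$ the independent term $x_1|v_{11}|^2$ and make the moment infinite for $t|x_1|\ge\beta/2$. So there are no spikes. Also $\E e^{|\gamma|}\le\E e^{|H_{11}|}$, so $\Sigma<\infty$. By (\ref{nospike}), \emph{$S_q$ is not extensive if all exponential moments of $H_{11}$ are finite.}

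\section{Extensivity in the whole phase space}

Equations (\ref{rate}) and (\ref{shannon}) suggest that for $q<1$ the entropy should be fixed by the largest value of $\sigma$. This fails once the number of spikes is random. For a suitably scaled matrix close to rank $r$, $Z_q(N)$ grows rapidly up to $N=r$ and collapses at $N=r+1$. Each rank can therefore be made responsible for the entropy at one size. We take $0<q<1$ until the last subsection.

\subsection{Wishart ensembles}

Let $X_r=\sum_{k\le r}v_kv_k^*=VV^*$, where $V$ is $N\times r$, and let $X_0=0$. For $N\le r$ the density of $X_r$ is supported on positive matrices and is given by \cite{Forrester}
\[
p(X)\propto(\det X)^\alpha e^{-\beta\,\tr X/2},\qquad\alpha=\beta(r-N+1)/2-1 .
\]
Note that $\alpha\ge0$ if $N<r$. Put $Y_r(N)=Z_q(X_r)$, $Y_r(0)=1$ and $\kappa=(1-q)\beta/2$. With $\|V\|^2=\sum|V_{ij}|^2$, we shall use
\begin{equation}
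\|X_r\|\le\|V\|^2,\qquad\E e^{\|V\|^2/4}\le2^{Nr/2},\qquad\E e^{\|G\|^2/4}=2^{f/2}. \label{tails}
\end{equation}
We need three estimates.

The first describes the growth up to $N=r$. Let $N<r$ and add a row to $V$. Given the corner $X$, the new column is $X^{1/2}\zeta$ and the new diagonal element is $|\zeta|^2+y$. Here $\zeta$ is a standard Gaussian vector, and $y$ is the squared norm of an independent one with $r-N$ components. The Jacobian of this map is proportional to $(\det X)^{\beta/2}$, and $Z_q(y)\ge c$ by (\ref{concave}). Hence $Y_r(N+1)/Y_r(N)$ is at least $c^{N+1}$ times the mean of $(\det X)^\kappa$ under the density proportional to $p^q$.

Under that density, the Bartlett decomposition \cite{Forrester} writes $\det X$ as a product of independent gamma variables of rate $q\beta/2$ and shapes $q\alpha+1+\beta j/2$, $0\le j<N$. Since $\Gamma(t+\kappa)/\Gamma(t)\ge ct^\kappa$ for $t\ge1$,
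\begin{equation}
Y_r(N+1)\ge c^{N+1}(N!)^\kappa\,Y_r(N),\qquad0\le N<r. \label{W1}
\end{equation}

The second estimate shows that a small noise changes little for $1\le N<r$. Let $0<\eta\le1$, and let $F$ be independent of $X_r$ with $\E e^{\|F\|/4}\le e^{r^2}$; for instance, $F=G$. Denote by $\tilde p$ the density of $X_r+\eta F$, and put $\rho=\eta^{1/3}$. If $\lambda_{\min}(X)>\rho$ and $\|F\|\le1/\rho$, then $X-\eta F\ge(1-\rho)X$, so that
\[
p(X-\eta F)\ge(1-\rho)^{\alpha N}e^{-\beta N\rho/2}p(X)\ge(1-Cr^2\rho)\,p(X).
\]
The condition on $F$ fails with probability at most $4r^2\rho$. The condition on $X$ fails only if $1/(X^{-1})_{ii}\le N\rho$ for some $i$. This variable is the squared distance from one row of $V$ to the span of the others. It has a gamma law of shape $\alpha+1\ge1$ and rate $\beta/2$, whose density is at most $2$. So the failure probability is at most $2N^2\rho$. Altogether,
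\[
\int(\tilde p-p)_+=\int(p-\tilde p)_+\le Cr^2\rho .
\]
By (\ref{tails}), the mass of $(\tilde p-p)_+$ on the shell $j-1\le\|H\|<j$ is also at most $e^{2r^2-(j-1)/4}$. The shell has volume at most $(2j)^{2r^2}$. Take the geometric mean of the two mass bounds, apply H\"older's inequality on each shell, and sum. As $\tilde p^q\le p^q+(\tilde p-p)_+^q$,
\begin{equation}
Z_q(X_r+\eta F)\le Y_r(N)+e^{Cr^3}\eta^{q/6},\qquad1\le N<r. \label{W2}
\end{equation}

The third estimate describes the collapse for $N>r$. By Gram--Schmidt, $X_r=TT^*$, where $T$ is $N\times r$, vanishes above its real diagonal, and has $\|T\|=\|V\|$. It has $d=f_N-f_{N-r}\le4Nr$ real parameters. Consider the event $i-1\le\|V\|<i$, $j-1\le\|G\|<j$. By (\ref{tails}), its probability is at most $2^{(Nr+f)/2}e^{-(i-1)^2/4-(j-1)^2/4}$. An $\eta/(2i)$-net for $T$ shows that on this event $X_r+\eta G$ lies in a union of at most $(5i^2/\eta)^d$ balls of radius $2\eta j$. This union has volume at most
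\[
(5i^2/\eta)^d\,(8\pi e\,\eta^2j^2/f)^{f/2}.
\]
Insert these bounds in (\ref{cover}) and use $\sum_ii^{2k}e^{-q(i-1)^2/4}\le C(Ck)^k$. The sum over $j$ cancels the power of $f$, leaving $C^{f+Nr}d^{\,d}\eta^{(1-q)(f-d)}$, with $0^0=1$. Therefore
\begin{equation}
Z_q(X_r+\eta G)\le e^{C(r+1)N^2}\eta^{(1-q)f_{N-r}},\qquad N>r\ge0. \label{W3}
\end{equation}

\subsection{Disorder in the rank}

We now show how such peaks are combined to give exact values. Let $J=\{N_0,N_0+1,\dots\}$ with $N_0\ge1$, and let targets $a_N>0$ be given for $N\in J$. Consider ensembles $P^{(r)}$, $r\in J\cup\{0\}$, whose integrals $Z^{(r)}(N)=\int(P^{(r)}_N)^q$ are finite. With the conventions $a_0=Z^{(r)}(0)=1$, define $u_r$ by $u_r^qZ^{(r)}(r)=a_r$, and suppose that
\begin{equation}
u_r^qZ^{(r)}(N)\le4^{-r-1}a_N\quad\mbox{for all distinct }r,N\in J\cup\{0\}. \label{peak}
\end{equation}
The case $N=0$ gives $u_r\le4^{-r-1}$ for $r\in J$. For $w$ in the compact convex set $\prod_{r\in J}[0,u_r]$, put $w_0=1-\sum_{r\in J}w_r\ge11/12$. Let $Z_w(N)$ be the value of $Z_q$ for the mixture $\sum w_rP^{(r)}$. It is continuous in the product topology, because
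\[
|Z_w(N)-Z_{w'}(N)|\le\sum_r|w_r-w_r'|^qZ^{(r)}(N)
\]
and (\ref{peak}) dominates the series. By (\ref{sub}), $Z_w(N)\le a_N/3$ when $w_N=0$, and $Z_w(N)\ge a_N$ when $w_N=u_N$.

Consider the map that replaces each $w_N$ by the point of $[0,u_N]$ nearest to $w_N+a_N-Z_w(N)$. By the Schauder--Tychonoff theorem it has a fixed point. There, $Z_w(N)<a_N$ would force $w_N=u_N$, and $Z_w(N)>a_N$ would force $w_N=0$. Both are impossible. Hence \emph{under (\ref{peak}), some mixture with $w_r\le4^{-r-1}$ for $r\in J$ has $Z_q(N)=a_N$ for all $N\in J$.}

We apply this to $a_N=1+(1-q)sf_N$, with $s>0$, and to the components
\begin{equation}
H^{(r)}=b\,(X_r+\eta_rG),\qquad\eta_r=e^{-K(r+1)^3}. \label{model}
\end{equation}
Their integrals are finite by (\ref{cover}) and (\ref{tails}). Multiplying a matrix by $b$ multiplies $Z_q$ by $b^{(1-q)f}$, so the growth factor in (\ref{W1}) becomes
\[
R_n=b^{(1-q)(\beta n+1)}c^{n+1}(n!)^\kappa .
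\]
If $b$ is large, then $R_n\ge2\cdot4^{n+2}a_{n+1}$ for all $n\ge0$, and we take $N_0=1$. For an arbitrary $b>0$, the factorial lets us choose $N_0$ so that this inequality holds for $n\ge N_0-1$ and $R_0\cdots R_{N_0-2}\ge1$.

In both cases (\ref{concave}) gives $Z^{(r)}(r)\ge b^{(1-q)f_r}Y_r(r)$. So for $N<r$ in $J\cup\{0\}$,
\[
u_r^q\,b^{(1-q)f_N}Y_r(N)\le\frac{a_r}{R_N\cdots R_{r-1}}\le\frac12\,4^{-r-1}.
\]
In particular $u_r\le1$. For large $K$ the error term of (\ref{W2}), multiplied by $b^{(1-q)f_N}$, is also at most $\frac124^{-r-1}$. This proves (\ref{peak}) for $N<r$. For $N>r$ we have $f_{N-r}\ge(N-r)^2/2\ge N^2/[2(r+1)^2]$, and (\ref{W3}) gives, for large $K$,
\[
Z^{(r)}(N)\le\exp\big[\big(C_b-(1-q)K/2\big)(r+1)N^2\big]\le4^{-r-1}.
\]
Thus (\ref{peak}) holds, and a mixture of the matrices (\ref{model}) satisfies
\begin{equation}
S_q(N)=sf\qquad\mbox{for all }N\ge N_0. \label{exact}
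\end{equation}

By (\ref{tails}), this mixture has $\E e^{|H_{11}|/(4b)}\le C\sum_r4^{-r}2^{r/2}<\infty$. The characteristic function of $H^{(r)}$ at $A$ decays faster than any power of $\|A\|$, and its modulus is at most
\begin{equation}
\big(1+4b^2\|A\|^2/\beta^2\big)^{-\beta r/4}. \label{char}
\end{equation}
For any given power, (\ref{char}) controls all but finitely many components uniformly. So the mixture has smooth densities. They are everywhere positive because the component $r=0$ is Gaussian.

We conclude that \emph{for every $0<q<1$ and $s>0$, there is an ensemble with smooth positive densities, $\E e^{t|H_{11}|}<\infty$ for some $t>0$, and $S_q=sf$ at every size. Any prescribed $t$ is possible if the equality is required only for large $N$.} This completes the proof of (iii).

In these ensembles $\sigma=b\eta_r$ with probability $w_r$, so $\E|\ln\sigma|<\infty$. By (\ref{shannon}) and (\ref{width}), $S_1/f$ has a finite limit, which is at most $\frac12[1+\ln q/(1-q)]<0$. Thus $S_1$ and $S_q$ are \emph{both} extensive, and extensivity does not single out an entropic index.

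\subsection{Arbitrary entropies}

Let the $a_N>0$ now be arbitrary, and take $N_0=1$. A Gaussian part would force $Z_q\ge e^{-O(f)}$, so we replace it by small spikes:
\begin{equation}
H^{(r)}=b_r\Big(X_r+\sum_{k>r}(-1)^k\epsilon_kv_kv_k^*\Big).
\end{equation}
The $\epsilon_k>0$ depend on $r$, and we write $\theta_m=\sum_{k\ge m}\epsilon_k\le1$. With infinitely many spikes, the characteristic function decays faster than any power, so each component has smooth densities. Their integrals $Z^{(r)}(N)$ are finite by (\ref{cover}).

First choose $b_r\ge1$ so large that
\[
a_r\,b_r^{-(1-q)(f_r-f_N)}\,\frac{Y_r(N)}{Y_r(r)}\le\frac12\,4^{-r-1}a_N,\qquad0\le N<r.
\]
By convexity, the sum over $k>r$ divided by $\theta_{r+1}$ is an admissible $F$ in (\ref{W2}). As before, (\ref{peak}) follows for $N<r$ once $\theta_{r+1}$ is small.

For $N>r$ put
\[
\Lambda=\sum_{k<N}|v_k|^2+\theta_N^{-1}\sum_{k\ge N}\epsilon_k|v_k|^2 .
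\]
Again by convexity, $\E e^{\Lambda/4}\le2^{N^2/2}$ for every choice of the $\epsilon_k$. The matrix $H^{(r)}/b_r$ has norm at most $\Lambda$. It lies within $\theta_N\Lambda$ of the sum of its first $N-1$ spikes, which is singular. Let $D(\theta)$ be the part of the unit ball within distance $\theta$ of the singular matrices. On the event $j-1\le\Lambda<j$ we have $H^{(r)}/b_r\in jD(\theta_N)$, so (\ref{cover}) gives
\[
Z^{(r)}(N)\le C_N\,b_r^{(1-q)f}\,|D(\theta_N)|^{1-q}.
\]
The singular matrices form a closed null set, so $|D(\theta)|\to0$ as $\theta\to0$. Condition (\ref{peak}) is therefore met if each $\theta_N$ lies below some positive number, and a rapidly decreasing sequence achieves this.

The resulting mixture has smooth densities by (\ref{char}), since $b_r\ge1$. For positivity it suffices to look at $H^{(0)}$. Among its first $2N$ spikes, the $N$ positive ones have a sum whose density is positive almost everywhere on the positive cone. The same holds for the negative ones on the negative cone. Their total has an almost everywhere positive density, and convolution with the smooth density of the remaining spikes makes it positive everywhere.

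Therefore \emph{for $0<q<1$, every positive sequence is the sequence $Z_q(N)$ of an ensemble with smooth, everywhere positive densities.} This proves (ii).

\subsection{Removal of single elements}

The rule used in Refs.~\cite{Sato,BP} says that the variables $h_1,h_2,\dots$ form an exchangeable sequence. Suppose first that an invariant ensemble obeys it. By de Finetti's theorem, the $h_i$ are independent with a common law $\nu$, given $\nu$. This law is the limiting empirical law of the diagonal elements, so conditioning on it preserves the invariance.

A rotation by $\pi/4$ fixes $H_{11}+H_{22}$ and turns $2\,\mathrm{Re}H_{12}$ into $\pm(H_{11}-H_{22})$. Hence, given $\nu$, the sum and the difference of $H_{11}$ and $H_{22}$ are independent. By the Kac--Bernstein theorem $\nu$ is Gaussian, and it is centered because a conjugation changes the sign of $H_{12}$. This is a conditional form of the classical Porter--Rosenzweig characterization. It leaves only the disordered Gaussian ensembles, which were excluded in the previous section.

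Without invariance, the construction works again. Let $y_1,\dots,y_r$ and $\xi_1,\xi_2,\dots$ be standard normal, and let the labels $L_i$ be uniform on $\{1,\dots,r\}$, all independent. Take the exchangeable components
\[
h_i^{(0)}=\eta_0\xi_i,\qquad h_i^{(r)}=b_r(y_{L_i}+\eta_r\xi_i),\qquad\eta_r\le1\le b_r .
\]
Suppose that the first $n$ labels take $m$ values, with multiplicities $n_1,\dots,n_m$. Given the labels, the first $n$ variables are Gaussian, with covariance determinant $b_r^{2n}\eta_r^{2(n-m)}\prod_j(\eta_r^2+n_j)$. The product lies between $1$ and $2^n$, so (\ref{sub}) gives
\[
Z^{(r)}(n)\le(C_rb_r)^{(1-q)n}\eta_r^{(1-q)(n-r)_+},\qquad Z^{(r)}(r)\ge c_rb_r^{(1-q)r}.
\]
Let $a_n=1+(1-q)sn$. A large $b_r$ gives (\ref{peak}) for $n<r$. A small $\eta_r$ then gives it for all $n>r$, because $n\le(r+1)(n-r)$. The fixed point argument used nothing about matrices. Hence \emph{for every $0<q<1$ and $s>0$, there is an exchangeable real sequence with everywhere positive joint densities whose first $n$ variables have $S_q=sn$ for all $n$.}

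\subsection{Circular case}

Statement (i) depends on the use of the flat measure $dH$. To see this, take $\delta\ge0$ and consider the Cauchy, or Hua--Pickrell, densities
\[
P_N(H)\propto\det(1+H^2)^{-\beta(N-1)/2-1-\delta},
\]
which are known to satisfy (\ref{scale}) \cite{Hua,AN}. The Cayley transform $U=(H+i)(H-i)^{-1}$ maps the case $\delta=0$ to Dyson's circular ensemble, the uniform probability measure on a compact phase space. We now compute the entropy relative to that measure. In terms of the eigenphases of $U$, the density is $\prod_j|1-e^{i\varphi_j}|^{2\delta}/M_N(\delta)$, which is positive almost everywhere. The normalization is \cite{KS}
\[
M_N(\delta)=\prod_{j=0}^{N-1}\frac{\Gamma(1+\beta j/2)\,\Gamma(1+2\delta+\beta j/2)}{\Gamma(1+\delta+\beta j/2)^2}.
\]
Its $j$-th factor is $1+2\delta^2/(\beta j)+O(j^{-2})$, so for every $q>0$
\begin{equation}
Z_q=\frac{M_N(q\delta)}{M_N(\delta)^q}\sim C_\delta\,N^{2q(q-1)\delta^2/\beta}.
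\end{equation}
Since $\ln Z_q$ is convex in $q$, this also gives $S_1\sim-(2\delta^2/\beta)\ln N$. As $f\sim\beta N^2/2$, we see that \emph{for $\delta>0$, the entropy relative to the circular ensemble is extensive at exactly one positive index,}
\begin{equation}
q=\frac12\Big(1+\sqrt{1+4\beta/\delta^2}\Big)>1 .
\end{equation}
For example, $\beta=2$ and $\delta=1$ give $S_2=1-(N+2)^2(N+3)/[12(N+1)]\sim-f/12$.

\section{Conclusion}

For strictly scale-invariant Hermitian ensembles, the indices $q>0$, $q\ne1$, at which $S_q$ can be extensive are exactly those below one. The negative finding of Ref.~\cite{BP} extends to every weight of the Gaussian disorder, to every ergodic ensemble, and to every ensemble whose diagonal elements have all exponential moments. It does not extend to disorder in the rank, which produces any sequence of entropies while the densities stay positive on the whole phase space.

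These Hermitian examples are tuned to the value of $q$ and to the unit in which the elements are measured, and their entropy at large $N$ is carried by components of very small probability. The circular example needs no tuning and involves no unit.

\end{document}
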